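\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\ME}{\mathsf{E}}
\DeclareMathOperator{\var}{var}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\ind}{\mathsf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Drift estimation under non-Gaussian noise]{Strong consistency of the Gaussian likelihood drift estimator for non-Gaussian processes with stationary increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Gaussian maximum likelihood estimator of $\theta$ in the model $X_t=\theta t+B_t$ uses only the covariance of $B$. We ask whether it remains strongly consistent when the increments of $B$ are stationary and ergodic but not Gaussian. It need not, although $X_T/T$ does. For discrete observations, a bound $\rho(n)$ on the covariances of the increments guarantees strong consistency if and only if $\sum\rho(n)n^{-1}\log n<\infty$, and the counterexamples have increments equal to $0$ or $1$. For each spectral density in a wide class we find a necessary and sufficient condition, which is weaker by a logarithm in regular cases. For continuous observations, strong consistency can fail even when $B$ has smooth paths and the covariance of fractional Brownian motion.
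\end{abstract}

\maketitle

\section{Introduction}

Consider the model
\begin{equation}\label{model}
X_t=\theta t+B_t,
\end{equation}
in which the drift $\theta\in\mathbb R$ has to be estimated, and $B$ is a centered square integrable process with strictly stationary increments, $B_0=0$. For fractional Brownian motion, the maximum likelihood estimator was studied by \citet{NVV} in continuous time and by \citet{HNXZ} in discrete time. \citet{MRS} constructed it for a general Gaussian $B$ and proved strong consistency when the covariance $r(n)$ of the increments tends to zero, however slowly. Their proof rests on the fact that the estimator, as a function of the observation horizon, has independent increments.

The same formula gives the best linear unbiased estimator for every $B$ with the same covariance. Its variance has been studied extensively, see \citet{Adenstedt} and the recent account by \citet{Ginovyan}. It is never worse in mean square than $X_N/N$, which converges to $\theta$ almost surely by Birkhoff's theorem. This suggests a question: \emph{does the ergodic theorem also hold for the best linear estimator?}

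We have not found this question in the literature. A likelihood-type estimator for Rosenblatt noise was treated by \citet{BTT}. Without a specific model, the increments of the estimator are merely orthogonal, and the available tool is the Rademacher--Menshov theorem; see \citet{CLW} for this approach to least squares. It makes no use of strict stationarity. Some prescribed weighted ergodic averages are known to diverge, such as moving averages \citep{AdJ} and Ces\`aro means of small order \citep{Deniel}. In our problem the weights cannot be prescribed, because they must be optimal for the very process to which they are applied.

We obtain three results. First, the answer is negative even for sequences of zeros and ones, and the admissible decay rates of $r$ can be described exactly (Proposition~\ref{pr-RM} and Theorem~\ref{th-binary}). For instance, $r(n)=O(\log^{-a}n)$ ensures strong consistency if and only if $a>2$. Second, let the spectral density $f$ of the increments satisfy the mild Assumption~\ref{as-f}. Then the estimator is strongly consistent for all stationary noises with density $f$ if and only if
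\begin{equation}\label{crit}
\sum_{j=1}^\infty\ \sup_{k\ge j}\ k\,2^{-k}f(2^{-k})<\infty
\end{equation}
(Theorems~\ref{th-suff} and \ref{th-nec}). For regular densities this improves the Rademacher--Menshov condition by a full logarithm. Third, in continuous time the estimator may be unbounded already for the covariance of fractional Brownian motion (Theorem~\ref{th-cont}). All the counterexamples consist of rare pulses with a logarithmic peak, a device akin to the Hilbert kernel in the classical example of \citet{Menchoff}.

Discrete observations are treated in Section~\ref{sec-d}, and continuous ones in Section~\ref{sec-c}.

\section{Estimation by discrete observations}\label{sec-d}

Let $X$ be observed at the points $1,\dots,N$. Only the sequence $\xi_n=B_n-B_{n-1}$ matters, and we extend it to $n\in\mathbb Z$. In this section a \emph{noise} is any strictly stationary centered square integrable sequence $\xi$ whose covariance matrices $\Gamma^{(N)}=(r(i-j))_{i,j=1}^N$, $r(n)=\ME\xi_0\xi_n$, are nonsingular. A \emph{Bernoulli shift} is a sequence $\Phi((\omega_{n+t})_{t\in\mathbb Z})$, where $\Phi$ is measurable and the $\omega_t$ are i.i.d. Such sequences are mixing, and hence ergodic.

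Positive constants $c,C$ may change from line to line. They may depend on the covariance, but not on the running indices. We write $x\asymp y$ if $cy\le x\le Cy$.

\subsection{The estimator and its weights}

With $\mathbf 1=(1,\dots,1)^\top$, the estimator of \citet{MRS} is
\[
\hat\theta^{(N)}=\sum_{n=1}^Nw_N(n)(X_n-X_{n-1}),\quad
w_N=v_N\bigl(\Gamma^{(N)}\bigr)^{-1}\mathbf 1,\quad
\frac1{v_N}=\mathbf 1^\top\bigl(\Gamma^{(N)}\bigr)^{-1}\mathbf 1 .
\]
The weights sum to one, satisfy $w_N(n)=w_N(N+1-n)$, and solve
\begin{equation}\label{normal}
\sum_{n=1}^Nw_N(n)\,r(n-j)=v_N,\qquad j=1,\dots,N.
\end{equation}
Put $Z_N=\hat\theta^{(N)}-\theta=\sum_nw_N(n)\xi_n$. By \eqref{normal}, $\ME Z_MZ_N=v_N$ for $M\le N$. So $Z$ has orthogonal increments and $\ME(Z_M-Z_N)^2=v_M-v_N$. Since $v_N$ is the least variance of a linear unbiased estimator,
\begin{equation}\label{vbound}
v_N\le\var\frac{B_N}N\le\frac2N\sum_{n=0}^{N-1}|r(n)|.
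\end{equation}

The following fact goes back to \citet{Hajek}.

\begin{lemma}\label{l-pos}
If $r$ is convex and nonincreasing on $\{0,1,\dots\}$, then $w_N\ge0$.
\end{lemma}

\begin{proof}
Let $w$ minimize $w^\top\Gamma^{(N)}w$ over probability vectors, and let $v$ be the minimum. Then $u=\Gamma^{(N)}w\ge v$, with equality on the support of $w$. The sequence $u$ is convex between neighboring points of the support, and it does not increase as one moves away from the convex hull of the support. Hence $u\le v$. Thus $u=v\mathbf 1$ and $w=w_N$.
\end{proof}

\subsection{Conditions on the covariance function}

Let $\rho$ be a nonincreasing sequence such that $\rho(n)\to0$ and $\rho(n)\ge1/n$. The Rademacher--Menshov theorem states that a series $\sum V_n$ of orthogonal random variables converges a.s. if $\sum\ME V_n^2\log^2n<\infty$. We first record its routine consequence.

\begin{prop}\label{pr-RM}
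If $\sum\rho(n)n^{-1}\log n<\infty$, then $\hat\theta^{(N)}\to\theta$ a.s. for every noise with $r(n)=O(\rho(n))$.
\end{prop}

\begin{proof}
By \eqref{vbound}, $v_N\to0$ and $\sum v_NN^{-1}\log N<\infty$. Summation by parts gives $\sum(v_N-v_{N+1})\log^2N<\infty$. So $Z_N$ converges a.s., necessarily to $0$.
\end{proof}

Neither boundedness nor mixing allows one to relax this rate.

\begin{theorem}\label{th-binary}
Let $\sum\rho(n)n^{-1}\log n=\infty$. There is a Bernoulli shift $Y_n\in\{0,1\}$, with nonsingular covariance matrices and $0<r(n)\le C\rho(n)$, such that for $X_n=Y_1+\dots+Y_n$ and $\theta=\ME Y_0$
\[
\liminf_{N\to\infty}\hat\theta^{(N)}<\theta\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
\emph{Step 1: construction.} Put $n_m=2^{2^m}$ and $a_m=1-1/n_m$. The hypothesis implies $\sum4^m\rho(n_m)=\infty$. As $\rho\to0$, it follows that $\sum4^m(\rho(n_{m+1})-\rho(n_{m+2}))=\infty$. For $m\ge1$ let
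\[
p_m=\min\bigl\{1,\,4^m(\rho(n_{m+1})-\rho(n_{m+2}))\bigr\}
\]
if this number is at least $2^{-m}$, and $p_m=0$ otherwise. Then $\sum p_m=\infty$.

Let $\gamma_m(n)$ be the Fourier coefficients of $|1-a_me^{i\lambda}|^{-1}$. Write $(1-z)^{-1/2}=\sum_{j\ge0}\kappa_jz^j$, so that $\kappa_j\asymp(j+1)^{-1/2}$. Then
\begin{gather}
\gamma_m(n)=\sum_{j\ge0}\kappa_j\kappa_{j+|n|}a_m^{2j+|n|},\qquad
0<\gamma_m(n)\le\gamma_m(0)\asymp2^m,\label{gamma}\\
\sum_n\gamma_m(n)=n_m,\qquad
\sum_n\gamma_m(n)\gamma_m(n+k)=\frac{a_m^{|k|}}{1-a_m^2}.\notag
\end{gather}
Put $g_m=\gamma_m/(2\gamma_m(0))$. Take Poisson variables $\Pi_{m,t}$, $m\ge1$, $t\in\mathbb Z$, with means $p_m/n_m$, and variables $\omega_n$ uniform on $[0,1]$, all independent. Define
\[
U_n=\prod_{m,t}\bigl(1-g_m(n-t)\bigr)^{\Pi_{m,t}},\qquad Y_n=\ind\{\omega_n\le U_n\}.
\]
Since $\sum p_m/\gamma_m(0)<\infty$, we have $0<U_n<1$ a.s., and so $0<\theta<1$. The formula $\ME x^\Pi=e^{(x-1)\ME\Pi}$ gives
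\[
r(k)=\theta^2\bigl(e^{\phi(k)}-1\bigr)+\tau\ind\{k=0\},\qquad
\phi(k)=\sum_md_ma_m^{|k|},
\]
where
\[
\tau=\ME U_0(1-U_0)>0,\qquad
d_m=\frac{p_m}{4n_m(1-a_m^2)\gamma_m(0)^2}\asymp4^{-m}p_m.
\]
The matrices $\Gamma^{(N)}$ are nonsingular because $\tau>0$. The sequence $r$ is positive, decreasing and convex, so $w_N\ge0$ by Lemma~\ref{l-pos}. For $n_m\le k<n_{m+1}$,
\[
r(k)\le C\sum_{l\ge m}d_l+Ce^{-k/n_{m-1}}\le C\rho(n_{m+1})+Ce^{-\sqrt k}\le C\rho(k).
\]

\emph{Step 2: the weights charge the ends of the sample.} Let $m$ be large, $p_m>0$, $n_m/2<N\le n_m$, and $\ell=n_m^{7/8}$. We claim that
\begin{equation}\label{ends}
\sum_{n\le2\ell}w_N(n)\ge c.
\end{equation}
For a sequence $x$ put
\[
\Delta x(n)=\frac1\ell\sum_{j=1}^\ell\bigl(x(n-j-\ell)-x(n-j)\bigr).
\]
By \eqref{normal}, $\sum_nw_N(n)\Delta r(n)=0$. For $0\le k<n_m$ we have
$r(k)-r(k+1)\ge\theta^2d_ma_m^k/n_m\ge cd_m/n_m$. Hence
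\begin{equation}\label{Dlow}
\Delta r(n)\ge c\,d_m\ell/n_m,\qquad 2\ell<n\le N.
\end{equation}
Next write $r=r_1+r_2$, where $r_2(k)=\theta^2\bigl(\exp\sum_{l\ge m}d_la_l^{|k|}-1\bigr)$. Then
\[
0\le r_1(k)\le C\sum_{l<m}d_la_l^{|k|}+\tau\ind\{k=0\},
\]
so $\sum_kr_1(k)\le Cn_{m-1}=Cn_m^{1/2}$. The sequence $r_2$ is Lipschitz with constant $C\sum_{l\ge m}d_l/n_l\le C(d_m/n_m+n_m^{-2})$. As $d_m\ge c8^{-m}\ge n_m^{-1/4}$, we obtain for all $n$
\begin{equation}\label{Dup}
|\Delta r(n)|\le Cn_m^{1/2}/\ell+C\ell\,(d_m/n_m+n_m^{-2})\le C\,d_m\ell/n_m .
\end{equation}
If $x$ is the sum in \eqref{ends}, then \eqref{Dlow}, \eqref{Dup} and $w_N\ge0$ give $c(1-x)\le Cx$. This proves \eqref{ends}.

Keeping only the terms with $2\ell\le j\le n_m$ in \eqref{gamma}, we see that $g_m(n)\ge c$ for $|n|\le2\ell$. By the symmetry of the weights, there is therefore $c_0>0$, independent of $m$ and $N$, such that
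\begin{equation}\label{hit}
\sum_nw_N(n)g_m(n-N)\ge2c_0.
\end{equation}

\emph{Step 3: divergence.} For $m,N$ as in Step 2, let $\Prob^+$ be the law obtained by increasing $\Pi_{m,N}$ by one. This multiplies $U_n$ by $1-g_m(n-N)$. By \eqref{hit}, $\ME^+\hat\theta^{(N)}\le(1-2c_0)\theta$. Under $\Prob^+$ the covariance of $Y_i$ and $Y_j$ is at most $r(i-j)$ for $i\ne j$, and at most $1/4$ for $i=j$. Since $w_N\ge0$, the variance of $\hat\theta^{(N)}$ is at most $Cv_N$. Therefore
\begin{equation}\label{cheb}
\Prob^+\bigl(\hat\theta^{(N)}>(1-c_0)\theta\bigr)\le Cv_N.
\end{equation}

Let $A_{m,N}$ be the event that $\Pi_{m,N}=1$ and $\Pi_{m,t}=0$ for all other $t\in(n_m/2,n_m]$. The laws $\Prob$ and $\Prob^+$ agree conditionally on $A_{m,N}$, and $\Prob^+(A_{m,N})=e^{-p_m/2}\ge e^{-1/2}$. So \eqref{cheb} also holds for $\Prob(\,\cdot\mid A_{m,N})$.

Let $A_m$ be the disjoint union of the $A_{m,N}$ over $N\in(n_m/2,n_m]$, and let $A'_m$ be the event that $\hat\theta^{(N)}\le(1-c_0)\theta$ for some such $N$. As $v_N\to0$, we have $\Prob(A_m\setminus A'_m)=o(\Prob(A_m))$. The events $A_m$ are independent, and
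\[
s_M=\sum_{m\le M}\Prob(A_m)=\sum_{m\le M}\tfrac12p_me^{-p_m/2}\to\infty .
\]
Hence $s_M^{-1}\sum_{m\le M}\ind_{A_m}\to1$ and $s_M^{-1}\sum_{m\le M}\ind_{A_m\setminus A'_m}\to0$ in probability. Consequently, infinitely many of the $A'_m$ occur a.s.
\end{proof}

\subsection{Criterion in terms of the spectral density}

Now we fix the covariance and let only the law of the noise vary. Write $z=e^{i\lambda}$ and $d\mu=d\lambda/2\pi$ on $[-\pi,\pi]$, and let $\|\cdot\|$ be the norm of $L_2(\mu)$. The next assumption is in force throughout this subsection.

\begin{assumption}\label{as-f}
We have $r(n)=\int z^nf\,d\mu$, where $f$ is even and integrable, is positive and continuously differentiable on $(0,\pi]$, and satisfies
\[
|f'(\lambda)|\le Cf(\lambda)/\lambda,\qquad u^2f(u)\le C\lambda^2f(\lambda),\qquad0<u\le\lambda\le\pi.
\]
\end{assumption}

In particular, $\log f$ is integrable. Let $D\in H^2$ be the outer function with $|D|^2=f$ and $D(0)=\sigma=\exp\frac12\int\log f\,d\mu$. Its Taylor coefficients are real. Let $\varphi_n$ be the orthonormal polynomials in $L_2(f\,d\mu)$ with positive leading coefficients, and put $\psi_n(z)=z^n\varphi_n(1/z)$ and $b_n=\varphi_n(1)$. Let
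\[
\sigma_n^2=\min\Bigl\{\int|p|^2f\,d\mu:\ \deg p\le n,\ p(0)=1\Bigr\}.
\]
We use the Szeg\H o recursion and the Christoffel--Darboux formula \citep[Sections 1.5 and 2.2]{Simon}. They say that $\psi_n(0)=1/\sigma_n$ and that, with the partial autocorrelations $\alpha_n\in(-1,1)$,
\begin{gather}
\sigma_n^2=(1-\alpha_n^2)\sigma_{n-1}^2,\qquad
b_n=b_{n-1}\sqrt{\frac{1-\alpha_n}{1+\alpha_n}},\label{szego}\\
\sum_{n<N}b_n\varphi_n=b_N\frac{\psi_N-\varphi_N}{1-z}.\notag
\end{gather}
Put $W_N(z)=\sum_nw_N(n)z^{n-1}$ and $c_N=v_Nb_N$. By \eqref{normal}, the coefficient of $W_N$ with respect to $\varphi_n$, $n<N$, is $v_Nb_n$. Hence
\begin{equation}\label{CD}
W_N=v_N\sum_{n<N}b_n\varphi_n=c_N\frac{\psi_N-\varphi_N}{1-z},\qquad
\frac1{v_N}=\sum_{n<N}b_n^2 .
\end{equation}

We need two estimates. The first concerns the finite prediction error, whose exact asymptotics were found by \citet{Inoue} for a class of regularly varying covariances.

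\begin{lemma}\label{l-pred}
For $N\ge1$ we have $\sigma_N^2\le\sigma^2(1+C/N)$. Moreover,
\begin{equation}\label{pred}
\|\psi_ND-1\|^2\le\frac CN,\qquad\sum_{N<n\le2N}\Bigl|\log\frac{b_n}{b_{n-1}}\Bigr|\le C.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to consider large $N$. Fix an integer $s$ so large that $g=|1-z|^{2s}f$ increases on $(0,1]$. We have $|(\log g)'|\le C/|\lambda|$ and $\int\log g\,d\mu=\log\sigma^2$. Put $g_N(\lambda)=g(\max\{|\lambda|,1/N\})$, so that $g_N\ge g$. Let $F$ be the outer function with $|F|^2=1/g_N$ and $F(0)>0$. Then
\[
\log\frac{F(0)^{-2}}{\sigma^2}=\int\log\frac{g_N}g\,d\mu\le C\int_0^{1/N}\log\frac1{N\lambda}\,d\lambda=\frac CN.
\]
Regard $F$ as a periodic function of $\lambda$. Since $\|(\log g_N)'\|\le C\sqrt N$ and harmonic conjugation is bounded in $L_2$, the function $F$ is absolutely continuous and $\|F'/F\|\le C\sqrt N$. The bound on $(\log g)'$ also gives
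\[
|F(\lambda-t)/F(\lambda)|\le(1+N|t|)^A
\]
with $A$ independent of $N$.

Take a trigonometric polynomial $J\ge0$ of degree at most $N$ such that $\int J\,d\mu=1$ and $\int J(t)(1+N|t|)^{A+1}d\mu(t)\le C$. A normalized, sufficiently high fixed power of a Fej\'er kernel will do. Then $p=J*F$ is a polynomial in $z$ of degree at most $N$, with the same constant term as $F$. Writing $F(\lambda-t)-F(\lambda)$ as an integral of $F'$ and using Minkowski's inequality, we get
\[
\|p/F-1\|\le\|F'/F\|\int J(t)\,|t|\,(1+N|t|)^A\,d\mu(t)\le CN^{-1/2}.
\]
The function $p/F-1$ belongs to $H^2$ and has zero mean. Thus
\[
\int|p|^2g\,d\mu\le\|p/F\|^2=1+\|p/F-1\|^2\le1+C/N.
\]
The test polynomial $(1-z)^sp/F(0)$ now gives $\sigma_{N+s}^2\le\sigma^2(1+C/N)$, which proves the first claim.

The first bound in \eqref{pred} follows from $\|\psi_ND-1\|^2=2(1-\sigma/\sigma_N)$. This identity also shows that $\sigma_n\ge\sigma$. So \eqref{szego} gives $\sum_{n>N}\alpha_n^2\le\log(\sigma_N^2/\sigma^2)\le C/N$. Hence $\sup|\alpha_n|<1$ and $\sum_{N<n\le2N}|\alpha_n|\le C$, and the second bound follows from \eqref{szego}.
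\end{proof}

\begin{lemma}\label{l-size}
For $N\ge1$ we have $Nc_N^2\asymp v_N-v_{2N}\asymp f(1/N)/N$.
\end{lemma}

\begin{proof}
Again we may assume that $N$ is large. By \eqref{pred} and \eqref{CD}, $b_n\asymp b_N$ and $v_n\asymp v_N$ for $N/2\le n\le2N$. As $v_n-v_{n+1}=v_nv_{n+1}b_n^2$, the first relation follows.

Put $\eps=f(1/N)/N$ and $G(u)=e^{-i(N-1)u/2N}W_N(e^{iu/N})$. The function $G$ is entire of exponential type at most $1$. On $\mathbb R$ it is real and even, $G(0)=1$, and $G^2$ has period $2\pi N$. Let
\[
M=\max_{[-1,1]}\bigl(|G|+|G''|\bigr),\qquad
Q^2=\frac1\eps\int_{|\lambda|>1/N}|W_N|^2f\,d\mu .
\]
Assumption~\ref{as-f} gives $Q^2\ge c\int_1^{\pi N}G^2u^{-2}du$. We claim that $M\le CQ$.

On the Paley--Wiener space of type $2$, restriction to $L_2[-1,1]$ is compact. Its norm is attained, and is therefore less than $1$. So the $L_2$ norm over $\{|u|>1\}$ controls the norm in $L_2(\mathbb R)$, and with it the suprema of a function and of its first two derivatives. Applying this to $G(u)\sin(u)/u$ and then using periodicity, we find
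\[
M^2\le C\int_1^\infty\frac{G^2}{u^2}\,du\le CQ^2+\frac C{N^2}\int_0^{\pi N}G^2du\le CQ^2+\frac{CM^2}{N^2}.
\]
This proves the claim.

Since $M\ge1$ and $|\varphi_N|=|\psi_N|$ on the circle, \eqref{CD} and \eqref{pred} yield
\[
\eps\le C\eps Q^2\le Cc_N^2\int_{|\lambda|>1/N}\frac{1+|\psi_ND-1|^2}{\lambda^2}\,d\mu\le CNc_N^2 .
\]

For the opposite bound put $I_N=\int_{|\lambda|\le1/N}f\,d\mu$. For $|u|\le1$ we have $G^2\ge2G-1\ge1-Mu^2$. By Assumption~\ref{as-f}, $\int_{|\lambda|\le1/N}(N\lambda)^2f\,d\mu\le C\eps$. Hence
\[
v_N=\int|W_N|^2f\,d\mu\ge I_N+\eps(Q^2-CQ)\ge I_N-C\eps.
\]
On the other hand, $f(\lambda)\le f(1/N)(N\lambda)^A$ for $\lambda\ge1/N$ and some $A>0$. Take an integer $s>A+1$ and $\ell=\lfloor N/s\rfloor$. The polynomial $\ell^{-s}(1+z+\dots+z^{\ell-1})^s$ has degree less than $N$, equals $1$ at $z=1$, and has modulus at most $\min\{1,C|N\lambda|^{-s}\}$. By the minimality of $v_N$, we get $v_N\le I_N+C\eps$. Therefore $v_N-v_{2N}\le I_N-I_{2N}+C\eps\le C\eps$.
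\end{proof}

From now on
\[
\eps_k=2^{-k}f(2^{-k}),\qquad u_j=\sup_{k\ge j}k\eps_k,
\]
so that \eqref{crit} reads $\sum u_j<\infty$. By Lemma~\ref{l-size} and Assumption~\ref{as-f},
\begin{equation}\label{size}
v_{2^k}-v_{2^{k+1}}\asymp\eps_k,\qquad c_N^2\asymp2^{-k}\eps_k\quad\text{for }2^k\le N\le2^{k+1}.
\end{equation}

The next proof reduces the problem to the growth of sums of the innovations. That strict stationarity improves the Rademacher--Menshov bound for such sums is known from \citet{Cuny}, who built on \citet{ZW}. Their normalizations are slowly varying and ours need not be, so we argue directly.

\begin{theorem}\label{th-suff}
Let Assumption~\ref{as-f} and condition \eqref{crit} hold. Then $\hat\theta^{(N)}\to\theta$ a.s. for every noise with spectral density $f$.
\end{theorem}

\begin{proof}
Let $L$ be the lag operator, $L\xi_n=\xi_{n-1}$. Put
\[
e_n=\psi_n(L)\xi_{n+1},\qquad\eta_n=\lim_{N\to\infty}\psi_N(L)\xi_{n+1},\qquad S_M=\sum_{0\le n<M}\eta_n .
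\]
By \eqref{pred}, the limit exists in mean square, the sequence $\eta$ is orthonormal, and $\ME(e_n-\eta_n)^2\le C/n$. Like $\xi$, the sequence $\eta$ is strictly stationary. By \eqref{CD}, $Z_N=v_N\sum_{n<N}b_ne_n$.

Let $K=2^k\le N\le2K$. Then $Z_N=(v_N/v_K)Z_K+v_N\sum_{K\le n<N}b_ne_n$. By \eqref{pred}, the maximum and the total variation of $b_n$ on $[K,2K]$ are at most $Cb_K$. Summation by parts and \eqref{size} give
\begin{equation}\label{three}
|Z_N|\le|Z_K|+C\sqrt{\frac{\eps_k}K}\sum_{K\le n<2K}|e_n-\eta_n|+C\sqrt{\frac{\eps_k}K}\max_{M\le2K}|S_M|.
\end{equation}
The first term tends to zero a.s. by the Rademacher--Menshov theorem, because $\sum\eps_k\log^2k<\infty$ and $v_N\to0$. The second term has mean square at most $C\eps_k$. As $\sum\eps_k<\infty$, it also tends to zero a.s.

For the third term, put
\[
\bar S_j(M)=2^{-j}\sum_{0\le i<2^j}S_{M+i},\qquad V_j(n)=2^{-j}(S_{n+2^j}-S_n)^2,
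\]
and note that $\ME V_j(n)=1$. We have $\bar S_0(M)=S_M$ and
\[
\bar S_{j+1}(M)-\bar S_j(M)=2^{-j-1}\sum_{0\le i<2^j}(S_{M+i+2^j}-S_{M+i}).
\]
For $0\le j<k$ and $M\le2K$, the Cauchy--Schwarz inequality gives
\[
\bigl(\bar S_{j+1}(M)-\bar S_j(M)\bigr)^2\le\sum_{0\le n<3K}V_j(n),\qquad
\bar S_k(M)^2\le\frac1K\sum_{0\le n<3K}S_n^2.
\]
Telescoping over $j$, we obtain
\[
\frac{\eps_k}K\max_{M\le2K}S_M^2\le\frac{2\eps_k}{K^2}\sum_{0\le n<3K}S_n^2+\frac2K\sum_{0\le n<3K}\ \sum_{j<k}k\eps_kV_j(n).
\]
The first summand has mean at most $C\eps_k$, so it tends to zero a.s. To handle the second, fix $l$. For $k\ge l$ and $j<k$ we have $k\eps_k\le u_{\max(j,l)}$. Apply Birkhoff's theorem to the stationary integrable sequence $\sum_ju_{\max(j,l)}V_j(n)$. It shows that the upper limit of the second summand has expectation at most $6\sum_{j\ge0}u_{\max(j,l)}$. By \eqref{crit} and dominated convergence, this bound tends to zero as $l\to\infty$. Hence the third term in \eqref{three} tends to zero a.s.
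\end{proof}

For the converse we use a standard symmetrization argument.

\begin{lemma}\label{l-sign}
Let $\chi_i$ be independent symmetric signs, and let $V_N=y_N+\sum_i\chi_ix_i(N)$, where $i$ and $N$ run over countable sets and $y_N$, $x_i(N)$ are nonrandom. Suppose that $\sum_ix_i(N)^2<\infty$ for each $N$, that $\sup_N|x_i(N)|<\infty$ for each $i$, and that $\sup_{i,N}|x_i(N)|=\infty$. Then $\sup_N|V_N|=\infty$ a.s.
\end{lemma}

\begin{proof}
Reversing the sign $\chi_i$ shows that $\Prob(|V_N|\ge|x_i(N)|)\ge1/2$. Thus $\sup_N|V_N|=\infty$ with probability at least $1/2$. This event is unaffected by finitely many of the signs, so Kolmogorov's zero--one law applies.
\end{proof}

\begin{theorem}\label{th-nec}
Let Assumption~\ref{as-f} hold and condition \eqref{crit} fail. Then there is a noise with spectral density $f$ which is a Bernoulli shift and for which
\[
\limsup_{N\to\infty}|\hat\theta^{(N)}|=\infty\quad\text{a.s.}
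\]
\end{theorem}

\begin{proof}
For $m\ge1$ let $k_m$ maximize $\eps_k$ over $2^m\le k<2^{m+1}$, and put $\delta_m=4^m\eps_{k_m}$. Then $\sum\delta_m=\infty$, because
\[
\sum_{j\ge2}u_j\le\sum_{l\ge1}2^l\sum_{m\ge l}2^{m+1}\eps_{k_m}\le4\sum_m\delta_m.
\]
Put $p_m=\delta_m/(\delta_1+\dots+\delta_m)$. Then $0<p_m\le1$, $\delta_m/p_m\to\infty$, and $\sum p_m=\infty$ by the Abel--Dini theorem. Let
\[
n_m=2^{2^m},\quad K_m=2^{k_m}\ge n_m,\quad q_m=\frac{p_m}{K_m},\quad
\Lambda_m=\Bigl\{\frac1{n_m}<|\lambda|\le\frac1{n_{m-1}}\Bigr\}.
\]
Define real square summable sequences $g_m$ by
\[
\sum_{n\in\mathbb Z}g_m(n)z^n=\ind_{\Lambda_m}(\lambda)\,D(z)\,\frac{1-z}{|1-z|}.
\]
Take Bernoulli variables $\beta_{m,t}$ with means $q_m$, symmetric signs $\chi_{m,t}$, and a Gaussian moving average $\xi^0$ with spectral density $f\ind\{|\lambda|>1/2\}$, all independent. The orthogonal series
\[
\xi_n=\xi_n^0+\sum_{m\ge1}\sum_{t\in\mathbb Z}q_m^{-1/2}\beta_{m,t}\chi_{m,t}\,g_m(n-t)
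\]
defines a Bernoulli shift. Its spectral density is $f$, because the sets $\Lambda_m$ partition $\{0<|\lambda|\le1/2\}$.

We compute the effect of a pulse centered at the last observation. By the symmetry of the weights and \eqref{CD},
\[
R_m(N):=\sum_nw_N(n)g_m(n-N)=c_N\int_{\Lambda_m}\frac{\psi_ND-\varphi_ND}{|1-z|}\,d\mu.
\]
On the circle, $\varphi_ND=z^N(D/\overline D)\,\overline{\psi_ND}$. Also $\int_{\Lambda_m}|1-z|^{-2}d\mu\le Cn_m$. So \eqref{pred} and the Cauchy--Schwarz inequality give, uniformly in $m$ and $N\ge n_m$,
\[
\frac{R_m(N)}{c_N}=\int_{\Lambda_m}\frac{d\mu}{|1-z|}-\int_{\Lambda_m}z^N\,\frac D{\overline D}\,\frac{d\mu}{|1-z|}+O(1).
\]
The first integral is at least $c2^m$. By Bessel's inequality, the squared moduli of the second integral sum over $N$ to at most $Cn_m\le CK_m$. Hence the second integral is bounded by an absolute constant on a set $E_m$ containing at least half of the integers in $[K_m,2K_m)$. By \eqref{size}, for large $m$ and all $N\in E_m$,
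\begin{equation}\label{large}
q_m^{-1/2}R_m(N)\ge c\sqrt{\frac{K_m}{p_m}}\sqrt{\frac{\eps_{k_m}}{K_m}}\;2^m=c\sqrt{\frac{\delta_m}{p_m}}\to\infty.
\end{equation}

The events $\{\beta_{m,t}=1\text{ for some }t\in E_m\}$ are independent and have probabilities at least $1-e^{-p_m/2}$. So infinitely many of them occur a.s. Condition on $\xi^0$ and on all the $\beta_{m,t}$. Then $Z_N$ is a series in the signs $\chi_{m,t}$, with a nonrandom free term and coefficients
\[
x_{m,t}(N)=q_m^{-1/2}\beta_{m,t}\sum_nw_N(n)g_m(n-t).
\]
Since $\ME\sum_{m,t}x_{m,t}(N)^2\le v_N$, these coefficients are a.s. square summable and satisfy $x_{m,t}(N)^2\le v_1/q_m$. By \eqref{large}, the family of all coefficients is a.s. unbounded. Lemma~\ref{l-sign} completes the proof.
\end{proof}

\subsection{Examples}

\begin{example}
Let $r(n)=\int_{[0,1)}a^{|n|}\nu(da)$ with a finite measure $\nu\ne0$. This is the general completely monotone covariance tending to zero. With $x=4\sin^2(\lambda/2)$,
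\[
f=\int\frac{1-a^2}{(1-a)^2+ax}\,\nu(da),\qquad-1\le\frac{d\log f}{d\log x}\le0.
\]
Hence Assumption~\ref{as-f} holds, and \eqref{crit} settles the question for all such covariances.
\end{example}

\begin{example}
If Assumption~\ref{as-f} holds and $k\eps_k$ is eventually nonincreasing, then \eqref{crit} becomes
\[
\int_0^1f(\lambda)\log\frac1\lambda\,d\lambda<\infty.
\]
By \eqref{size}, the Rademacher--Menshov condition $\sum(v_N-v_{N+1})\log^2N<\infty$ requires $\log^2(1/\lambda)$ in this integral. For instance, take
\[
f(\lambda)=|\lambda|^{-1}\log^{-1-a}(2\pi/|\lambda|),\qquad a>0,
\]
so that $v_N\asymp\log^{-a}N$. For Gaussian noise the estimator is strongly consistent for every $a>0$ \citep{MRS}. It is strongly consistent for all stationary noises exactly when $a>1$, whereas the Rademacher--Menshov theorem needs $a>2$. The threshold $a=2$ in Theorem~\ref{th-binary} comes from spectra concentrated on sparse scales, for which the supremum in \eqref{crit} matters.
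\end{example}

\section{Estimation by continuous observations}\label{sec-c}

Suppose that the whole path $\{X_t,\ t\le T\}$ is available and that $B$ has the covariance of fractional Brownian motion with index $H\in(1/2,1)$. The Gaussian maximum likelihood estimator is then \citep{NVV,MRS}
\[
\hat\theta_T=\int_0^Tw_T(t)\,dX_t,\qquad w_T(t)=\kappa\,T^{2H-2}\bigl(t(T-t)\bigr)^{1/2-H},
\]
where $\kappa=\kappa(H)$ makes $w_T$ a probability density on $[0,T]$. Its variance decays like $T^{2H-2}$. By Proposition~\ref{pr-RM}, the discrete estimator on any fixed regular grid is strongly consistent for every such $B$ with stationary increments. Using the whole path can destroy this property.

\begin{theorem}\label{th-cont}
For every $H\in(1/2,1)$ there is a centered process $B$ with strictly stationary ergodic increments, infinitely differentiable paths and $\ME B_t^2=t^{2H}$, such that in the model \eqref{model}
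\[
\lim_{T\to\infty}\frac{X_T}T=\theta,\qquad\limsup_{T\to\infty}|\hat\theta_T|=\infty\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Let $f(\lambda)=c_H|\lambda|^{1-2H}$, with $c_H$ chosen so that
\[
\frac1{2\pi}\int_{\mathbb R}\frac{|1-e^{it\lambda}|^2}{\lambda^2}f(\lambda)\,d\lambda=t^{2H}.
\]
Put $\nu_m=\exp(4^m)$. Choose smooth even functions $\phi_m\ge0$ with $\sum_{m\ge0}\phi_m^2=1$ as follows. The function $\phi_0$ vanishes for $|\lambda|\ge2\nu_0$. For $m\ge1$, the function $\phi_m$ is supported in $\{\nu_{m-1}\le|\lambda|\le2\nu_m\}$, equals $1$ on $[2\nu_{m-1},\nu_m]$, and satisfies $|\phi_m^{(j)}(\lambda)|\le C_j|\lambda|^{-j}$. The functions
\[
g_m(t)=\frac1{2\pi}\int_{\mathbb R}e^{it\lambda}\phi_m(\lambda)\sqrt{f(\lambda)}\,d\lambda,\qquad m\ge1,
\]
are real even Schwartz functions. Cutting the integrand into smooth dyadic pieces and integrating by parts, we get
\[
|g_m^{(j)}(t)|\le C_j\sum_yy^{j+3/2-H}(1+y|t|)^{-j-3},
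\]
where $y$ runs over the powers of $2$ not less than $\nu_{m-1}/2$. Consequently,
\begin{equation}\label{gbound}
\int_{\mathbb R}|g_m|\,dt\le C,\qquad2^{m/2}|g_m^{(j)}(t)|\le C_j|t|^{-j-3}.
\end{equation}

Take Poisson point processes $\Pi_m$ on $\mathbb R$ with intensities $2^{-m}$, $m\ge1$, symmetric signs $\chi_s$ attached to their points, and a centered stationary Gaussian process $\zeta$ with spectral density $\phi_0^2f$, all independent. The process $\zeta$ has smooth paths. Define
\[
\dot B_t=\zeta_t+\sum_{m\ge1}2^{m/2}\sum_{s\in\Pi_m}\chi_s\,g_m(t-s),\qquad B_t=\int_0^t\dot B_u\,du.
\]
The union $\Pi$ of the $\Pi_m$ has intensity one, so $\sum_{s\in\Pi}(1+|s|)^{-3}<\infty$ a.s. By \eqref{gbound}, the series and all its derivatives converge absolutely and uniformly on compact sets. Thus $B$ is smooth. Campbell's formula and Plancherel's theorem give
\[
\ME B_t^2=\sum_{m\ge0}\frac1{2\pi}\int_{\mathbb R}\frac{|1-e^{it\lambda}|^2}{\lambda^2}\,\phi_m^2f\,d\lambda=t^{2H}.
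\]
The process $\dot B$ is a shift-equivariant function of a marked Poisson process and an independent mixing Gaussian process, so it is stationary and ergodic. It is symmetric, and $\ME|\dot B_0|\le\ME|\zeta_0|+C\sum2^{-m/2}<\infty$. Hence $X_T/T\to\theta$ a.s. by Birkhoff's theorem.

For $T\ge2$ we have, uniformly in $m$ and $T$,
\begin{align*}
\int_0^Tw_T(t)g_m(t-T)\,dt
&=\kappa T^{H-3/2}\int_0^Tu^{1/2-H}(1-u/T)^{1/2-H}g_m(u)\,du\\
&=\kappa T^{H-3/2}\Bigl(\int_0^\infty u^{1/2-H}g_m(u)\,du+O(1)\Bigr).
\end{align*}
Indeed, on $[0,T/2]$ and on $[T,\infty)$ the two weights multiplying $g_m$ differ by a bounded function, and the first bound in \eqref{gbound} applies. On $[T/2,T]$ both weights have integral at most $CT$, while $|g_m|\le CT^{-3}$.

The Fourier transform of $|u|^{1/2-H}$ is a positive multiple of $|\lambda|^{H-3/2}$. Therefore
\[
\int_0^\infty u^{1/2-H}g_m(u)\,du=c\int_{\mathbb R}\frac{\phi_m(\lambda)}{|\lambda|}\,d\lambda\ge c\,4^m.
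\]
By the Borel--Cantelli lemma, a.s. $\Pi_m$ has a point $s_m\in[2,3^m]$ for all large $m$. The coefficient of $\chi_{s_m}$ in $\hat\theta_{s_m}$ is then at least $c\,s_m^{-1}4^m\ge c(4/3)^m$.

Condition on $\zeta$ and on all the $\Pi_m$, and let $T$ run over $\Pi\cap[2,\infty)$. For each $T$ the coefficients of the signs in $\hat\theta_T$ are absolutely summable. For each $s\in\Pi_m$ the coefficient of $\chi_s$ is bounded by $2^{m/2}\sup|g_m|$, since $w_T$ is a probability density. By Lemma~\ref{l-sign}, $\hat\theta_T$ is a.s. unbounded on $\Pi\cap[2,\infty)$. This set is locally finite, so $\limsup_{T\to\infty}|\hat\theta_T|=\infty$ a.s.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adenstedt(1974)]{Adenstedt}
R.~K. Adenstedt. On large-sample estimation for the mean of a stationary random sequence. \emph{Ann. Statist.}, 2:1095--1107, 1974.

\bibitem[Akcoglu and del Junco(1975)]{AdJ}
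M.~A. Akcoglu and A.~del Junco. Convergence of averages of point transformations. \emph{Proc. Amer. Math. Soc.}, 49:265--266, 1975.

\bibitem[Bertin et~al.(2011)]{BTT}
K.~Bertin, S.~Torres, and C.~A. Tudor. Maximum-likelihood estimators and random walks in long memory models. \emph{Statistics}, 45:361--374, 2011.

\bibitem[Chen et~al.(1981)]{CLW}
G.-J. Chen, T.~L. Lai, and C.~Z. Wei. Convergence systems and strong consistency of least squares estimates in regression models. \emph{J. Multivariate Anal.}, 11:319--333, 1981.

\bibitem[Cuny(2009)]{Cuny}
C.~Cuny. Pointwise ergodic theorems with rate and application to limit theorems for stationary processes. arXiv:0904.0185, 2009.

\bibitem[D\'eniel(1989)]{Deniel}
Y.~D\'eniel. On the a.s. Ces\`aro-$\alpha$ convergence for stationary or orthogonal random variables. \emph{J. Theoret. Probab.}, 2:475--485, 1989.

\bibitem[Ginovyan(2026)]{Ginovyan}
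M.~S. Ginovyan. Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705, 2026.

\bibitem[H\'ajek(1956)]{Hajek}
J.~H\'ajek. Linear estimation of the mean value of a stationary random process with convex correlation function. \emph{Czechoslovak Math. J.}, 6:94--117, 1956.

\bibitem[Hu et~al.(2011)]{HNXZ}
Y.~Hu, D.~Nualart, W.~Xiao, and W.~Zhang. Exact maximum likelihood estimator for drift fractional Brownian motion at discrete observation. \emph{Acta Math. Sci. Ser. B}, 31:1851--1859, 2011.

\bibitem[Inoue(2000)]{Inoue}
A.~Inoue. Asymptotics for the partial autocorrelation function of a stationary process. \emph{J. Anal. Math.}, 81:65--109, 2000.

\bibitem[Menchoff(1923)]{Menchoff}
D.~Menchoff. Sur les s\'eries de fonctions orthogonales. \emph{Fund. Math.}, 4:82--105, 1923.

\bibitem[Mishura et~al.(2016)]{MRS}
Yu.~Mishura, K.~Ralchenko, and S.~Shklyar. Maximum likelihood drift estimation for Gaussian process with stationary increments. arXiv:1612.00160, 2016.

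\bibitem[Norros et~al.(1999)]{NVV}
I.~Norros, E.~Valkeila, and J.~Virtamo. An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. \emph{Bernoulli}, 5:571--587, 1999.

\bibitem[Simon(2005)]{Simon}
B.~Simon. \emph{Orthogonal Polynomials on the Unit Circle. Part 1: Classical Theory}. Amer. Math. Soc., Providence, RI, 2005.

\bibitem[Zhao and Woodroofe(2008)]{ZW}
O.~Zhao and M.~Woodroofe. Law of the iterated logarithm for stationary processes. \emph{Ann. Probab.}, 36:127--142, 2008.

\end{thebibliography}

\end{document}
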